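\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}

\title{When is blind denoising possible?\\
General signal laws and minimax rates\\ from the spectrum of the denoiser}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
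We study denoising and noise-level estimation from one observation in $\R^d$. The signal law $P$ is known and has a finite second moment, and the noise is isotropic Gaussian with unknown variance in a fixed compact interval of $(0,\infty)$. For every such $P$, the per-coordinate excess risk of the optimal blind denoiser, averaged over the interval, is at most a constant times the risk of estimating the noise level. If $P$ has bounded energy per coordinate, the excess risk and the Bayes estimation risk have the same order, up to an additive $O(\log d/d)$. Both then vanish on all intervals exactly when no noisy marginal of $P$ contains a Gaussian component of appreciably random variance. We also determine the minimax rate in terms of the Jacobian of the Bayes denoiser at somewhat higher noise levels. If its $m\le d/2$ smallest eigenvalues are at most $\ell\ge d^{-1/2}$ in $L^4$, the rate is $\Theta(\min\{1,\ell^2+\log(ed/m)/m\})$. So $\omega(\log d)$ nearly flat directions suffice, whatever the signal does in the others, and $O(\log d)$ do not.
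\end{abstract}

\section{Introduction}

A blind denoiser removes Gaussian noise without being told its variance. Such networks work well on images \citep{zhang2017,mohan2020}, and they can replace the noise-conditioned networks of a diffusion model \citep{sun2025,kadkhodaie2026}. The usual explanation is that the network reads the noise level off its input.

\citet{kadkhodaie2026} justified this explanation for data whose covering complexity $k$ is much smaller than the ambient dimension $d$. \citet{shen2026} isolated the underlying estimation problem. For a known signal law, he or she who estimates the noise level from one sample incurs a minimax risk of $d^{-1}+k^2d^{-2}$, up to logarithms, under covering complexity $k$. The risk is $(1+\alpha^{-1})^2d^{-1}$ under $\alpha$-strong log-concavity. That paper closes by asking for a characterization of the laws that permit estimation, and proposes separation of the noisy marginals as a route to it.

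Two gaps remain. First, the known conditions constrain nearly all $d$ directions, whereas classical estimators use only a few textureless patches of an image \citep{liu2013}. Second, for a general law it is unclear what estimation has to do with denoising. The Bayes denoiser can be very sensitive to the noise level, so an accurate estimate cannot simply be plugged in. This paper addresses the following question:
\[
\textit{For which signal laws is blindness asymptotically free, and how little structure is enough?}
\]

\subsection{Our Contributions}

Throughout, the law $P$ has a finite second moment, and the noise variance lies in a fixed interval $[t_0,t_1]\subset(0,\infty)$. Constants depend only on this interval. Let $\cR$ be the minimax risk of estimating the variance, and $\cB\le\cR$ the Bayes risk under the uniform prior. Let $\cE$ be the per-coordinate excess risk of the optimal blind denoiser under that prior.

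\paragraph{Denoising is equivalent to estimation.}
For every $P$ we prove
\[
\cE\lesssim\cB+\frac{\log(2d)}d\qquad\text{and}\qquad\cE\lesssim\cR .
\]
If $P$ has bounded energy per coordinate, then also $\cB\lesssim\cE+1/d$, with a constant depending on the energy (Theorem~\ref{thm:price}). Any guarantee for noise estimation is therefore a guarantee for blind denoising.

\paragraph{The only obstruction.}
The hard instance of \citet{shen2026} imitates a Gaussian with random variance. Theorem~\ref{thm:mixture} shows that, once the Gaussian may have a random center, there is no other obstruction. For every $P$, the risks $\cB$ and $\cR$ lie between two values of one functional, evaluated at the two ends of the interval, that measures such components.

\paragraph{Minimax rates.}
Call a direction \emph{flat} if the Bayes denoiser nearly ignores it. Suppose that at noise levels in $[t_1,2t_1]$ the $m\le d/2$ smallest eigenvalues of its Jacobian are of order at most $\ell\ge d^{-1/2}$ in $L^4$. The eigenvectors may depend on the observation in any way. Theorem~\ref{thm:flat} shows that the worst-case values of $\cR$ and of $\cE+1/d$ are
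\[
\Theta\left(\min\left\{1,\ \ell^2+\frac{\log(ed/m)}{m}\right\}\right).
\]
It gives the corresponding rate for any profile of the lower half of the spectrum. Low intrinsic dimension is the case $m\asymp d$, where we remove the logarithms from the bound of \citet{shen2026}. But consistency needs only $\ell\to0$ and $m\gg\log d$, and this threshold is sharp over the class. Below it, there are laws whose noise levels are pairwise distinguishable and yet cannot be estimated. Our estimator also accepts a learned or misspecified model (Proposition~\ref{prop:learned}).

\paragraph{Proof ideas.}
An entropy identity shows that the \emph{score} can be computed blindly for every $P$, with total squared error $O(\log d)$. The noise level is then needed only as the scalar that multiplies the score. To exploit flat directions, we select them from a noisier copy of the observation and measure the noise that remains in them. The matching lower bound hides the noise level in the location of one blank patch.

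\subsection{Prior Work}

\paragraph{Blind and time-independent models.}
The closest works are \citet{shen2026} and \citet{kadkhodaie2026}. The latter bounds the squared distance between the blind and conditioned denoisers by order $k^3/d+k^5/d^2$. For their class our bound is $1+k^2/d$, which is weaker for $k\ll d^{1/3}$ but is $o(d)$ for all $k=o(d)$. \citet{sahraee2026} study the score of the noise-averaged marginal and invoke concentration of the noise posterior. Our bound on that score needs no such concentration. \citet{christensen2025} and \citet{lee2026} construct time-independent generative dynamics. Our subject is risk, and we make no claims about sampling.

\paragraph{Flat directions.}
Low-texture patches and small principal components underlie the noise estimators of \citet{liu2013} and \citet{pyatykh2013}. \citet{mohan2020} observed that the Jacobians of trained blind denoisers have many small singular values. We are not aware of an earlier minimax theory based on this property. Splitting an observation by adding and subtracting noise is a known device \citep{pang2021,leiner2025}, usually applied with a known variance. Our lower bound combines the variance ladder of \citet{shen2026} with the second-moment method for sparse detection \citep{ingster2003}.

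\paragraph{Convolution models with unknown noise.}
That a Gaussian factor of the signal is confounded with the noise is classical \citep{matias2002,butucea2005}. Those works have an unknown law and independent scalar observations. With a known law, a Gaussian factor of fixed variance is harmless, and only randomness of its variance matters.

\section{Background}

\subsection{The Price of Blindness}

Fix $I=[t_0,t_1]$ with $0<t_0<t_1$, and put $\Delta=t_1-t_0$. The symbols $\lesssim$, $\asymp$, $c$ and $C$ involve constants depending only on $I$, unless a subscript says otherwise. Let $X\sim P$ with $\E\|X\|^2<\infty$, and let $Z\sim\cN(0,I_d)$ be independent of $X$. The vector $Y_t=X+\sqrt tZ$ has law $P_t$, density $p_t$ and score $\psi_t=\nabla\log p_t$. Tweedie's formula \citep{efron2011} gives the Bayes denoiser
\[
f_t(y):=\E[X\mid Y_t=y]=y+t\,\psi_t(y).
\]
Let $T$ be uniform on $I$ and independent of $(X,Z)$. Then $Y=X+\sqrt TZ$ has density $\bar p=\Delta^{-1}\int_Ip_t\,dt$, and the optimal blind denoiser is $f^\star(Y)=\E[X\mid Y]$. The \emph{price of blindness} is
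\[
\cE(P):=\frac{\E\|X-f^\star(Y)\|^2-\E\|X-f_T(Y)\|^2}{d}
=\frac1d\min_f\E\|f(Y)-f_T(Y)\|^2 .
\]

\subsection{Statistical Formulation and Posterior Covariance}

The Bayes and minimax risks for the noise variance are
\[
\cB(P):=\E\Var(T\mid Y),\qquad
\cR(P):=\inf_{\hat t}\sup_{t\in I}\E\bigl(\hat t(Y_t)-t\bigr)^2 .
\]
Estimators take values in $I$ and may depend on $P$. They may be randomized, since averaging over the randomness does not increase the risk. \citet{shen2026} estimates $1/t$, which changes $\cR$ only by constants.

We say that $P$ has \emph{energy at most $\kappa$} if $\E\|X\|^2\le\kappa d$ and $\Prob(\|X\|^2>\kappa d)\le\kappa/d$. Every law on the ball of radius $\sqrt{\kappa d}$ qualifies.

Differentiating $f_t$ gives the standard identity
\[
\Sigma_t(y):=\Cov(X\mid Y_t=y)=t\,\nabla f_t(y).
\]
We write $\lambda_1(t,y)\le\dots\le\lambda_d(t,y)$ for the eigenvalues of $\Sigma_t(y)$.

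\section{Results}

\subsection{Results for General Signal Laws}

The first theorem computes the price of blindness from the noise posterior.

\begin{theorem}[Price of blindness]\label{thm:price}
Let $L=\log(e+d\,\cR(P))$, so that $L\lesssim\log(2d)$. For every $P$ with a finite second moment,
\begin{equation}\label{eq:formula}
\left|\sqrt{\cE(P)}-\sqrt{\tfrac1d\,\E\bigl[\Var(T\mid Y)\,\|\nabla\log\bar p(Y)\|^2\bigr]}\right|\lesssim\sqrt{\frac Ld}
\end{equation}
and
\begin{equation}\label{eq:price}
\cE(P)\lesssim\cB(P)+\frac Ld\lesssim\cR(P).
\end{equation}
Conversely, if $P$ has energy at most $\kappa$, then $\cB(P)\lesssim_\kappa\cE(P)+1/d$.
\end{theorem}

For example, the bound of \citet{shen2026} now gives $\cE\lesssim(1+\alpha^{-1})^2/d$ for $\alpha$-strongly log-concave laws. As a second example, \emph{every} law on $[0,1]^d$ has $\cE\lesssim1/\log(2d)$. Indeed, $\|Y_t\|_\infty$ is within $1$ of $\sqrt t\|Z\|_\infty$, and $\Var\|Z\|_\infty\le1$. So $\|Y_t\|_\infty/\E\|Z\|_\infty$ estimates $\sqrt t$ with squared error $O(1/\log(2d))$.

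To describe the laws for which these risks are large, define for a law $\mu$ on $\R^d$ and $b>0$
\[
\cV(\mu,b):=\sup\Bigl\{\E\Var(V\mid U):\ U+\sqrt VZ\sim\mu,\ \ 0\le V\le b,\ \ Z\text{ independent of }(U,V)\Bigr\}.
\]
It measures how random the variance of a Gaussian component of $\mu$ can be, given its center.

\begin{theorem}[Gaussian scale mixtures]\label{thm:mixture}
For every $P$,
\[
\tfrac12\,\cV(P_{t_0},\Delta/2)\le\cB(P)\le\cR(P)\le\cV(P_{t_1},\Delta).
\]
\end{theorem}

The two outer terms use different parameters. The difference disappears when all intervals are considered.

\begin{corollary}\label{cor:equiv}
Let $P^{(d)}$ be laws on $\R^d$ with energy at most a fixed $\kappa$, and let $r_d\ge1/d$. The following are equivalent as $d\to\infty$:
\begin{enumerate}
\item[(a)] $\cE(P^{(d)})=O(r_d)$ for every interval $I$;
\item[(b)] $\cR(P^{(d)})=O(r_d)$ for every interval $I$;
\item[(c)] $\cV(P^{(d)}_s,b)=O(r_d)$ for all $s,b>0$.
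\end{enumerate}
The same holds with $o(1)$ in place of $O(r_d)$.
\end{corollary}

\paragraph{Proof sketch.}
We show that $\E\|\psi_T(Y)-\nabla\log\bar p(Y)\|^2\lesssim L$. Hence $f_T(Y)$ is close to $Y+T\nabla\log\bar p(Y)$, which is affine in $T$. For the converse, any blind denoiser $f$ yields the estimator $\langle Y,Y-f(Y)\rangle/d$. Theorem~\ref{thm:mixture} is a short duality argument. See Appendix~\ref{app:general}.

\subsection{Results for Flat Directions}\label{sec:flat}

Condition (c) is exact but can be hard to check. We next give a criterion that is read from the denoiser. For $1\le m\le d$, set
\[
F_m(P):=\sup_{t_1\le s\le2t_1}\bigl(\E\,\lambda_m(s,Y_s)^4\bigr)^{1/4}.
\]
For $d\ge2$, a \emph{profile} is a nondecreasing sequence $\boldsymbol\ell=(\ell_m)_{1\le m\le d/2}$ with values in $[d^{-1/2},\infty]$. Its class and rate are
\[
\mathcal P(\boldsymbol\ell):=\{P:F_m(P)\le\ell_m\text{ for all }m\le d/2\},\qquad
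\rho(\boldsymbol\ell):=\min\left\{1,\ \min_{m\le d/2}\Bigl(\ell_m^2+\frac{\log(ed/m)}m\Bigr)\right\}.
\]

\begin{theorem}[Flat directions]\label{thm:flat}
For every $P$ with a finite second moment and every $1\le m\le d$,
\begin{equation}\label{eq:flat}
\cR(P)\lesssim F_m(P)^2+\frac{\log(ed/m)}m .
\end{equation}
Conversely, for every profile $\boldsymbol\ell$ there is $P\in\mathcal P(\boldsymbol\ell)$, of energy at most $2$, with $\cB(P)\gtrsim\rho(\boldsymbol\ell)$. Hence
\[
\sup_{P\in\mathcal P(\boldsymbol\ell)}\cR(P)\ \asymp\ \frac1d+\sup_{P\in\mathcal P(\boldsymbol\ell)}\cE(P)\ \asymp\ \rho(\boldsymbol\ell).
\]
\end{theorem}

The first term in \eqref{eq:flat} comes from the signal left in the flat directions. The second is the sampling error of $m$ noise coordinates. Its logarithm arises because different candidate noise levels may propose different flat directions.

\begin{corollary}\label{cor:flat}
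\leavevmode
\begin{enumerate}
\item[(a)] Let $m_d\le d/2$ and $\ell_d\ge d^{-1/2}$. Each of $\cR$ and $\cE$ tends to zero uniformly over $\{P:F_{m_d}(P)\le\ell_d\}$ if and only if $\ell_d\to0$ and $m_d/\log d\to\infty$.
\item[(b)] If $k\ge1$ and at most $e^k$ balls of radius $t_0/\sqrt{t_1d}$ cover the support of $P$, then $\cE(P)\lesssim\cR(P)\lesssim d^{-1}+k^2d^{-2}$.
\item[(c)] There are laws $P^{(d)}$ with $\cR(P^{(d)})\gtrsim1$ such that, for every $\eta>0$, we have $\|P^{(d)}_s-P^{(d)}_t\|_{\rm TV}\to1$ uniformly over $s,t\in I$ with $|s-t|\ge\eta$.
\end{enumerate}
\end{corollary}

The radius in (b) is that of \citet{shen2026}, so the lower bound there is tight up to constants. Part (c) shows that asymptotic singularity of the noisy marginals does not characterize estimability. The necessity in (a) concerns the class. An individual law, such as $\cN(0,I_d)$, may be easy without flat directions.

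\paragraph{The estimator.}
Put $(\tau_1,\tau_2,\tau_3)=(2t_1,5t_1/3,4t_1/3)$. For $i=1,2,3$, take a \emph{predictor}: measurable maps $y\mapsto g_i(y)\in\R^d$ and $y\mapsto\Pi_i(y)$, where $\Pi_i(y)$ is an orthogonal projection of rank $m$. For $s<\tau_i$, define
\begin{equation}\label{eq:Q}
Q_i(s;y,y'):=\frac1m\left\|\Pi_i(y')\Bigl(\frac{\tau_iy-sy'}{\tau_i-s}-g_i(y')\Bigr)\right\|^2-\frac{s\tau_i}{\tau_i-s}.
\end{equation}
Let $\mathcal S$ be the grid of $I$ with spacing $h=\Delta/\lceil\sqrt d\rceil$, including both endpoints. Given the observation $y$, draw an independent Brownian motion $W$ in $\R^d$ and output
\begin{equation}\label{eq:est}
\hat t:=\min\Bigl\{t_1,\ \min_{s\in\mathcal S}\bigl(s+4H(s)_+\bigr)\Bigr\},\qquad
H(s):=\min_{i\le3}Q_i(s;y,y+W_{\tau_i-s}).
\end{equation}
For \eqref{eq:flat}, we take $g_i=f_{\tau_i}$ and let $\Pi_i$ project onto $m$ bottom eigenvectors of $\Sigma_{\tau_i}$. The estimator needs no likelihoods and no knowledge of $F_m$.

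The predictors may instead be learned from independent data. With $W'$ a Brownian motion independent of $X$, their test errors are
\[
Y^i:=X+W'_{\tau_i},\qquad D_i:=\frac1m\bigl\|\Pi_i(Y^i)(X-g_i(Y^i))\bigr\|^2,\qquad D_\star:=\min_{i\le3}D_i .
\]

\begin{proposition}[Arbitrary predictors]\label{prop:learned}
For all predictors, every $P$ and every true level $t\in I$,
\[
\E(t-\hat t)_+^2\lesssim\frac{\log(ed/m)}m,\qquad
\E(\hat t-t)_+^2\lesssim\frac1m+\int_0^\Delta u\,\Prob(D_\star>u)^{15/16}\,du\lesssim\frac1m+\|D_\star\|_{L^4}^2 .
\]
\end{proposition}

So the bound on underestimation survives any misspecification, and overestimation depends only on the model's error in the $m$ directions it declares flat. Proofs are in Appendix~\ref{app:flat}.

\section{Techniques}

\subsection{Upper-Bound Techniques}

\paragraph{The score does not need the noise level.}
Averaging the heat equation over $I$ shows that the Laplacian of $\bar p$ involves only the two endpoint marginals. Together with de Bruijn's identity, this gives
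\[
\E\|\psi_T(Y)-\nabla\log\bar p(Y)\|^2=\frac2\Delta\bigl[\KL(p_{t_0}\|\bar p)-\KL(p_{t_1}\|\bar p)\bigr].
\]
Only $O(\sqrt d)$ noise levels are distinguishable, so the right side is $O(\log d)$, while $\|\psi_T\|^2$ may be of order $d$. We never have to differentiate the denoiser in $t$.

\paragraph{Measuring noise in selected directions.}
Directions chosen by looking at the observation carry a selection bias. We therefore choose them from a noisier copy. Given that copy and the signal, the observation is still an isotropic Gaussian, and its variance increases with $t$. Any prediction error only enlarges the residual, in the stochastic order. Each candidate $s$ thus gives an approximate upper bound $s+4H(s)_+$ on $t$, and the bound is accurate when $s\approx t$.

\paragraph{Why three levels.}
The Jacobian controls only the conditional mean of $D_i$. This gives the tail bound $F_m/u$, which is too heavy for squared loss. However, a failure at one level is visible from the next, less noisy level. Conditioning on it and repeating raises the tail exponent from $1$ to $7/4$ and then to $37/16>2$.

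\subsection{Lower-Bound Techniques}

If $P_{t_0}$ is the law of $U+\sqrt VZ$, then an observer who is told $U$ still learns only $V+t$. This is a one-sample location problem, and it gives the lower bound in Theorem~\ref{thm:mixture}.

For Theorem~\ref{thm:flat}, draw a label $J$. The signal is white noise of variance $v_J$, except on a block $B_J$ of $m+1$ coordinates, where it vanishes. A denoiser that knows $t$ recovers $J$ from the total variance $t+v_J$, so it has $m$ flat directions. A blind observer must instead find the blank block among many candidates. This is impossible when the variances are of order $\delta$ and $m\delta^2$ is small compared with the logarithm of the number of blocks.

\section{Conclusion}

For laws of bounded energy, blind denoising and blind noise estimation have the same averaged risk, up to constants and an additive $O(\log d/d)$. Their common obstruction is a Gaussian component of random variance. A superlogarithmic number of nearly flat directions rules it out, at a rate we determined up to constants. Low intrinsic dimension is the extreme case in which most directions are flat.

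Our denoising bounds are per coordinate and averaged over the noise level. Flatness is measured above the range of levels being estimated, and we do not know whether flatness within that range gives the same rate. Anisotropic and non-Gaussian noise are not treated here.

\appendix

\section{Preliminaries}

We write $\Prob_t$ and $\E_t$ when the true noise variance is $t$.

\subsection{Nearby Noise Levels}

\begin{lemma}\label{lem:near}
For every $P$ and all $t\le s$ in $I$:
\begin{enumerate}
\item[(a)] $\KL(p_t\|p_s)\le d(s-t)^2/(2t_0^2)$.
\item[(b)] If $s-t\le\Delta/\sqrt d$, then $\Prob_t(A)\lesssim\Prob_s(A)^{15/16}$ for every event $A$ determined by the observation and independent randomness.
\item[(c)] $\cB(P)\gtrsim1/d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $r=t/s\in[t_0/t_1,1]$. By data processing, the divergence in (a) is at most $\frac d2(r-1-\log r)\le\frac d2(1-r)^2/r$, which gives the claim.

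For (b), the density ratio $\zeta$ of $\cN(0,tI_d)$ to $\cN(0,sI_d)$ satisfies $\E_s\zeta^{16}=(r^{15}(16-15r))^{-d/2}$. The function $\log(r^{15}(16-15r))$ and its derivative vanish at $r=1$. Hence $\E_s\zeta^{16}\le e^{Cd(1-r)^2}\lesssim1$, and H\"older's inequality applies.

For (c), let $a=\min\{\Delta/2,t_0/\sqrt d\}$. By (a) and Pinsker's inequality, $\|P_t-P_{t+a}\|_{\rm TV}\le1/2$. Since $(\hat t-t)^2+(\hat t-t-a)^2\ge a^2/2$, the risks of any estimator at $t$ and $t+a$ sum to at least $a^2/4$. Integrating over $t\in[t_0,t_1-a]$ gives $\cB\ge a^2/16$.
\end{proof}

\subsection{Gaussian Splitting and Residual Norms}

\begin{lemma}\label{lem:split}
Let $0<s<\tau$ and $Y'=Y_t+\sqrt{\tau-s}\,Z'$, with $Z'$ an independent standard Gaussian. Given $(X,Y')$, the vector $(\tau Y_t-sY')/(\tau-s)$ is Gaussian with covariance $\nu I_d$, where
\[
\nu=\frac{s\tau}{\tau-s}+\frac{\tau(t-s)}{\tau+t-s}.
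\]
If $t=s$, its conditional mean is $X$.
\end{lemma}

\begin{proof}
Put $a=\tau-s$. Given $(X,Y')$, the vector $Y_t$ is Gaussian with mean $X+\frac t{t+a}(Y'-X)$ and covariance $\frac{ta}{t+a}I_d$. So $\nu=\tau^2t/(a(t+a))$, which equals the stated expression. Substituting $t=s$ gives the mean.
\end{proof}

\begin{lemma}\label{lem:chi}
Let $G\sim\cN(0,I_m)$, $b\in\R^m$ and $0<\nu\lesssim1$. Put $D=\|b\|^2/m$ and $Q=\|b+\sqrt\nu G\|^2/m-\nu$. With $\varepsilon(u):=Ce^{-cmu^2}$, the following hold for $0<u\le\Delta$:
\begin{enumerate}
\item[(a)] $\Prob(Q\le-u/4)\le\varepsilon(u)$;
\item[(b)] if $D\ge u$, then $\Prob(Q\le u/2)\le\varepsilon(u)$;
\item[(c)] if $D\le u/4$, then $\Prob(Q>u/2)\le\varepsilon(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Gaussian measure of a ball decreases as its center moves away from the origin \citep{anderson1955}. So $Q$ is stochastically increasing in $D$, and it suffices to treat $D=0$, $u$ and $u/4$, respectively. Now
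\[
Q-D=2\sqrt\nu\,\langle b,G\rangle/m+\nu(\|G\|^2-m)/m .
\]
The first term is Gaussian with variance $4\nu D/m\lesssim1/m$. The Gaussian and chi-square tail bounds give $\Prob(|Q-D|\ge u/4)\le\varepsilon(u)$.
\end{proof}

\section{Proofs for General Signal Laws}\label{app:general}

\subsection{The Blind Score}

Write $\bar\psi=\nabla\log\bar p$. Differentiation under the integral sign gives
\begin{equation}\label{eq:cond}
\psi_T(Y)=-\E[Z\mid Y,T]/\sqrt T,\qquad\bar\psi(Y)=\E[\psi_T(Y)\mid Y].
\end{equation}
Both have second moment at most $d/t_0$.

\begin{lemma}\label{lem:score}
We have $\Gamma:=\E\|\psi_T(Y)-\bar\psi(Y)\|^2\lesssim L$.
\end{lemma}

\begin{proof}
\emph{The identity.}
The densities $p_t$ for $t\in I$, and $\bar p$, are bounded above. By Jensen's inequality, their logarithms are bounded below by a negative multiple of $1+\|y\|^2$. All entropies and cross-entropies below are therefore finite.

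De Bruijn's identity \citep{stam1959} states that $-\frac{d}{dt}\int p_t\log p_t=\frac12\int p_t\|\psi_t\|^2$. Hence
\[
\E\|\psi_T(Y)\|^2=\frac2\Delta\left(\int p_{t_0}\log p_{t_0}-\int p_{t_1}\log p_{t_1}\right).
\]
The heat equation gives $\operatorname{div}\nabla\bar p=\frac2\Delta(p_{t_1}-p_{t_0})$. Integrating by parts,
\[
\E\|\bar\psi(Y)\|^2=\int\langle\nabla\bar p,\nabla\log\bar p\rangle=\frac2\Delta\int(p_{t_0}-p_{t_1})\log\bar p .
\]
To justify this step, insert a smooth cutoff at radius $R$. The extra term is at most a multiple of $\int_{\|y\|\ge R}\|y\|\,\|\bar\psi\|\,\bar p$, which tends to zero by Cauchy--Schwarz. By \eqref{eq:cond}, $\Gamma$ is the difference of the last two displays:
\[
\Gamma=\frac2\Delta\bigl[\KL(p_{t_0}\|\bar p)-\KL(p_{t_1}\|\bar p)\bigr].
\]

\emph{The lower endpoint.}
The density $\bar p$ is at least $d^{-1/2}$ times the average of $p_t$ over $[t_0,t_0+\Delta/\sqrt d]$. Convexity of the divergence and Lemma~\ref{lem:near}(a) give
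\[
\KL(p_{t_0}\|\bar p)\le\tfrac12\log d+\Delta^2/(2t_0^2).
\]

\emph{The upper endpoint.}
Take an estimator $\hat t$ with worst-case risk at most $r^2:=2\cR(P)$, and put $g=(1+(\hat t-t_1)^2/r^2)^{-1}$. Jensen's inequality gives $\E_{t_1}\log g\ge-\log2$. For $t=t_1-x$ with $x>0$, splitting on the event $|\hat t-t|\ge x/2$ gives $\E_tg\le\min\{1,8r^2/x^2\}$. Thus $\int g\,\bar p\le6r/\Delta$. The variational formula for relative entropy yields
\[
\KL(p_{t_1}\|\bar p)\ge\E_{t_1}\log g-\log\int g\,\bar p\ge\log\frac\Delta{12r}.
\]
Together these bounds give $\Gamma\le\Delta^{-1}\log(d\,\cR(P))+C\lesssim L$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:price}}

By Tweedie's formula, $\sqrt{d\,\cE}$ is the $L^2$ distance from $T\psi_T(Y)$ to the space of functions of $Y$. The distance from $T\bar\psi(Y)$ to that space is $(\E[\Var(T\mid Y)\|\bar\psi(Y)\|^2])^{1/2}$. The two distances differ by at most $t_1\sqrt\Gamma$, which proves \eqref{eq:formula}.

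Next let $\hat t=\E[T\mid Y]$. Using the denoiser $Y+\hat t\,\bar\psi(Y)$, and then \eqref{eq:cond} with Jensen's inequality,
\[
d\,\cE\le2t_1^2\Gamma+2\E\bigl[(\hat t-T)^2\|\psi_T(Y)\|^2\bigr]\le2t_1^2\Gamma+\frac2{t_0}\E\bigl[(\hat t-T)^2\|Z\|^2\bigr].
\]
Since $(x-2d)_+\le(x-d)^2/(4d)$, we have $\E(\|Z\|^2-2d)_+\le1/2$. The last expectation in the display is therefore at most $2d\,\cB+\Delta^2/2$. This gives $\cE\lesssim\cB+L/d$. Moreover, $L\lesssim1+d\,\cR\lesssim d\,\cR$ by Lemma~\ref{lem:near}(c), which completes \eqref{eq:price}.

For the converse, put $\xi=\langle Y,Y-f_T(Y)\rangle-dT$. Then
\[
\xi=\E\bigl[\sqrt T\langle X,Z\rangle+T(\|Z\|^2-d)\bigm|Y,T\bigr],\qquad\text{so}\qquad\E\xi^2\le(\kappa t_1+2t_1^2)d .
\]
Let $\tilde t$ be the projection onto $I$ of $\langle Y,Y-f^\star(Y)\rangle/d$. It satisfies
\[
d\,|\tilde t-T|\le|\xi|+\|Y\|\,\|f^\star(Y)-f_T(Y)\| .
\]
With $K=2\kappa+4t_1$, the event $\|Y\|^2>Kd$ has probability at most $(\kappa+2)/d$. Hence
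\[
\cB\le\E(\tilde t-T)^2\le\frac{2\E\xi^2}{d^2}+2K\cE+\frac{(\kappa+2)\Delta^2}d\lesssim_\kappa\cE+\frac1d .\qquad\square
\]

\subsection{Proofs of Theorem~\ref{thm:mixture} and Corollary~\ref{cor:equiv}}

\paragraph{Upper bound.}
The $I$-valued estimators form a convex, weakly compact subset of $L^2(\cN(0,I_d))$. On this set, the risk at each $t$ is convex and norm-continuous, hence weakly lower semicontinuous. By the minimax theorem \citep{sion1958}, $\cR$ is the supremum of the Bayes risks of finitely supported priors on $I$.

Let $T'$ have such a prior. Set $U=X+\sqrt{T'}Z'$ and $V=t_1-T'$, with $Z'$ an independent standard Gaussian. Then $0\le V\le\Delta$ and $U+\sqrt VZ\sim P_{t_1}$. The Bayes risk is $\E\Var(T'\mid U)=\E\Var(V\mid U)\le\cV(P_{t_1},\Delta)$.

\paragraph{Lower bound.}
Suppose $U+\sqrt VZ\sim P_{t_0}$ with $0\le V\le\Delta/2$. Take $T$ independent of $(U,V,Z)$ and put $S=V+T$. The pair $(T,Y)$ has the law of $(T,U+\sqrt{S-t_0}\,Z)$. Therefore
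\[
\cB\ge\E\Var(T\mid U,S)=\E\Var(V\mid U,S).
\]
Condition on $U$. Let $\mu$ be the conditional law of $V$, let $\pi=\Delta^{-1}\mathbf 1_I$, and let $q\le1/\Delta$ be the conditional density of $S$. Then
\begin{align*}
\E[\Var(V\mid U,S)\mid U]
&=\frac12\iint(v-v')^2\int_{q>0}\frac{\pi(s-v)\pi(s-v')}{q(s)}\,ds\,\mu(dv)\mu(dv')\\
&\ge\frac12\iint(v-v')^2\Bigl(1-\frac{|v-v'|}\Delta\Bigr)\mu(dv)\mu(dv')\ \ge\ \frac12\Var(V\mid U).
\end{align*}
Taking expectations proves the theorem.

\paragraph{The corollary.}
The upper bound just proved gives (c)$\Rightarrow$(b), and \eqref{eq:price} gives (b)$\Rightarrow$(a). For (a)$\Rightarrow$(c), take $I=[s,s+2b]$ and use $\cV(P_s,b)\le2\cB\lesssim_\kappa\cE+1/d$. \hfill$\square$

\section{Proofs for Flat Directions}\label{app:flat}

In every use of Lemma~\ref{lem:split} below, $\tau-s\ge t_1/3$, so $\nu\lesssim1$. The predictor in \eqref{eq:Q} is a function of the noisier copy. Lemma~\ref{lem:chi} therefore applies conditionally on that copy and $X$.

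\subsection{Proof of Proposition~\ref{prop:learned}}

\paragraph{Underestimation.}
Let $s<t$ be in $I$. In Lemma~\ref{lem:split} with $\tau=\tau_i$, the variance $\nu$ exceeds the centering $s\tau_i/(\tau_i-s)$ by at least $(t-s)/2$. Lemma~\ref{lem:chi}(a) and a union bound over $i$ give
\begin{equation}\label{eq:null}
\Prob_t\bigl(H(s)\le(t-s)/4\bigr)\le3\varepsilon(t-s).
\end{equation}
If $\hat t\le t-r$ with $r>0$, this event occurs for some grid point $s\le t-r$. Hence
\[
\Prob_t(\hat t\le t-r)\lesssim\sum_{j\ge0}e^{-cm(r+jh)^2}\lesssim\sqrt{d/m}\;e^{-cmr^2}.
\]
Integrating the minimum of this bound and $1$ gives $\E_t(t-\hat t)_+^2\lesssim\log(ed/m)/m$.

\paragraph{Overestimation.}
When the true level is $s$, the signal and the three copies in $H(s)$ have the joint law of $(X,Y^1,Y^2,Y^3)$. Lemma~\ref{lem:split} with $t=s$ and Lemma~\ref{lem:chi}(c) give, for $0<u\le\Delta$,
\begin{equation}\label{eq:alt}
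\Prob_s(H(s)>u/2)\le\Prob(D_\star>u/4)+3\varepsilon(u).
\end{equation}
For a true level $t$, choose $s\in\mathcal S$ with $t\le s\le t+h$. Then $\hat t-t\le h+\min\{4H(s)_+,\Delta\}$. By Lemma~\ref{lem:near}(b) and \eqref{eq:alt},
\[
\E_t(\hat t-t)_+^2\lesssim h^2+\int_0^\Delta u\Bigl[\Prob(D_\star>u/4)^{15/16}+\varepsilon(u)^{15/16}\Bigr]du .
\]
The terms involving $h$ and $\varepsilon$ are $O(1/m)$, and rescaling $u$ gives the stated integral. The final bound follows from $\Prob(D_\star>u)\le\min\{1,(\|D_\star\|_{L^4}/u)^4\}$. \hfill$\square$

\subsection{Upper Bound in Theorem~\ref{thm:flat}}

Use the Bayes predictors of Section~\ref{sec:flat}, with a measurable choice of eigenvectors, and put $F=F_m(P)$.

\begin{lemma}\label{lem:three}
For $0<u\le\Delta$, we have $\Prob(D_\star>u)\lesssim(F/u)^{37/16}+e^{-cmu^2}$.
\end{lemma}

\begin{proof}
Let $\mathcal F_i=\sigma(Y^1,\dots,Y^i)$ and $a_i(u)=\Prob(D_1>u,\dots,D_i>u)$. Since $\tau_1>\tau_2>\tau_3$, the earlier copies arise from $Y^i$ by adding independent noise. The law of $X$ given $\mathcal F_i$ is thus its law given $Y^i$, and
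\begin{equation}\label{eq:mean}
\E[D_i\mid\mathcal F_i]=\frac1m\tr\bigl(\Pi_i(Y^i)\Sigma_{\tau_i}(Y^i)\bigr)\le\lambda_m(\tau_i,Y^i).
\end{equation}
In particular, $a_1(u)\le F/u$.

For $i=1,2$, define the event
\[
A_i=\bigl\{Q_j(\tau_{j+1};Y^{j+1},Y^j)>u/2\text{ for all }j\le i\bigr\}\in\mathcal F_{i+1}.
\]
By Lemma~\ref{lem:split}, given $(X,Y^j)$, the $j$th statistic has the form in Lemma~\ref{lem:chi} with $D=D_j$. Parts (b) and (c) of that lemma give
\[
\Prob(D_1>u,\dots,D_i>u,\ A_i^c)\le2\varepsilon(u),\qquad\Prob(A_i)\le a_i(u/4)+2\varepsilon(u).
\]
By \eqref{eq:mean}, Markov's inequality and H\"older's inequality,
\[
\Prob(A_i,\ D_{i+1}>u)\le\frac1u\,\E\bigl[\lambda_m(\tau_{i+1},Y^{i+1})\mathbf 1_{A_i}\bigr]\le\frac Fu\,\Prob(A_i)^{3/4}.
\]
Therefore
\[
a_{i+1}(u)\le\frac Fu\bigl(a_i(u/4)+2\varepsilon(u)\bigr)^{3/4}+2\varepsilon(u).
\]
We claim that $a_i(u)\lesssim(F/u)^{\beta_i}+e^{-cmu^2}$, where $\beta_1=1$ and $\beta_{i+1}=1+3\beta_i/4$. This is trivial for $u\le F$. For $u>F$ it follows by induction from the last display, after decreasing $c$. Finally, $\beta_3=37/16$.
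\end{proof}

Since $\frac{37}{16}\cdot\frac{15}{16}>2$, the integral in Proposition~\ref{prop:learned} is $O(F^2+1/m)$. This proves \eqref{eq:flat}.

\subsection{Lower Bound in Theorem~\ref{thm:flat}}

\paragraph{Parameters.}
Define
\[
\delta^2=\min\Bigl\{1,\ \min_{j\le d/2}\max\Bigl(\ell_j^2,\frac{\log(ed/j)}j\Bigr)\Bigr\},\qquad N=\delta\sqrt d .
\]
Then $\delta^2\asymp\rho(\boldsymbol\ell)$ and $1\le N\le\sqrt d$. Let $N_0$ be a sufficiently large constant depending on $I$. If $N<N_0$, the point mass at the origin suffices, by Lemma~\ref{lem:near}(c). Assume from now on that $N\ge N_0$.

Let $m\ge0$ be the number of indices $j\le d/2$ with $\ell_j<\delta$. We claim that
\begin{equation}\label{eq:m}
m\le d/N,\qquad(m+1)\delta^2\le2+2\log N .
\end{equation}
This is clear for $m=0$. Otherwise put $x=d/m$. Since $\ell_m<\delta$, the definition of $\delta$ gives $N^2/x=m\delta^2\le\log(ex)\le x$, so $x\ge N$. If $x\ge N^2$, then $m\delta^2\le1$. If not, then $m\delta^2\le\log(eN^2)$. This proves \eqref{eq:m}.

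\paragraph{Construction.}
Let $M=4\lceil\sqrt N\rceil\le8\sqrt N$. By \eqref{eq:m}, $M(m+1)\le16d/\sqrt N\le d/2$. Choose disjoint blocks $B_1,\dots,B_M$ of $m+1$ coordinates each, and put
\[
\theta=\min\{1,\Delta/2,t_0/4\},\qquad v_j=\theta\delta j/M .
\]
Draw $J$ uniformly from $\{1,\dots,M\}$. Given $J=j$, the signal $X$ vanishes on $B_j$ and has independent $\cN(0,v_j)$ coordinates elsewhere. Let $P$ be its law. Since $v_j\le1$, it has energy at most $2$.

\paragraph{Membership in the class.}
Fix $s\in[t_1,2t_1]$. The posterior of $X$ given $Y_s=y$ is a mixture of $M$ Gaussians with weights $w_j(y)$. Component $j$ vanishes on $B_j$. On the other coordinates it has mean $v_jy/(v_j+s)$ and covariance at most $\delta$ times the identity.

If a unit vector $z$ is orthogonal to all $M$ component means, then $z^\top\Sigma_s(y)z\le\delta$. Such vectors span a space of dimension at least $d-M\ge d/2$. Hence $F_n(P)\le\delta\le\ell_n$ for $m<n\le d/2$.

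Now suppose $m\ge1$, and let $z$ be a unit vector supported on $B_i$ and orthogonal to $y$. It is orthogonal to every component mean, and component $i$ has no variance along it. Such vectors span at least $m$ dimensions, so
\[
\lambda_m(s,y)\le\delta(1-w_i(y))\qquad\text{for every }i .
\]
We apply this with $i=J$. Let $q_j$ be the density of $Y_s$ given $J=j$. Then
\[
\E(1-w_J)^4\le\E(1-w_J)=\sum_{i\ne j}\E[w_iw_j]\le\sum_{i\ne j}\E\sqrt{w_iw_j}=\frac1M\sum_{i\ne j}\int\sqrt{q_iq_j}.
\]
The Hellinger affinity of $\cN(0,a)$ and $\cN(0,b)$ is $(1-(a-b)^2/(a+b)^2)^{1/4}$. At least $d/2$ coordinates lie outside all blocks, and $d(v_i-v_j)^2\ge\theta^2N/64$ for $i\ne j$. So each integral is at most $e^{-cN}$, and the right side is at most $Me^{-cN}\le N^{-4}$. For $n\le m$ we obtain $F_n(P)\le\delta/N=d^{-1/2}\le\ell_n$. Thus $P\in\mathcal P(\boldsymbol\ell)$.

\paragraph{The Bayes risk.}
Reveal $S=T+v_J$, which can only lower the risk. The event $S\in[t_0+\theta\delta,t_1]$ has probability at least $1/2$, and $J$ is uniform given any such value of $S$. Fix one.

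Given $J=j$, the observation has independent centered Gaussian coordinates, of variance $S-v_j$ on $B_j$ and $S$ elsewhere. Let $\zeta_j$ be its density relative to $\mathsf G=\cN(0,SI_d)$. The blocks are disjoint, so under $\mathsf G$ the $\zeta_j$ are independent with mean one. Since $v_j/S\le\delta/4$, \eqref{eq:m} gives
\[
\E_{\mathsf G}\,\zeta_j^2=\bigl(1-v_j^2/S^2\bigr)^{-(m+1)/2}\le e^{(m+1)\delta^2/16}\le(eN)^{1/8}.
\]
Let $\mathsf G_-$ and $\mathsf G_+$ be the laws of the observation given $J\le M/4$ and given $J>3M/4$. Each is an average of at least $\sqrt N$ of these components, so
\[
\chi^2(\mathsf G_\pm\|\mathsf G)\le(eN)^{1/8}/\sqrt N\le1/4 .
\]
It follows that $\|\mathsf G_+-\mathsf G_-\|_{\rm TV}\le1/2$.

Each group has conditional probability $1/4$, and the values of $T=S-v_J$ in the two groups are at least $\theta\delta/2$ apart. Any estimate is therefore at distance at least $\theta\delta/4$ from all values in one of the groups. The conditional risk is at least $\frac14(\theta\delta/4)^2\cdot\frac12$, and hence $\cB(P)\ge\theta^2\delta^2/256$.

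The last assertion of Theorem~\ref{thm:flat} follows from this bound, \eqref{eq:flat}, the trivial bound $\cR\le\Delta^2$, and Theorem~\ref{thm:price}. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:flat}}

\paragraph{(a)}
The class is $\mathcal P(\boldsymbol\ell)$ for the profile equal to $\ell_d$ up to index $m_d$ and to $\infty$ afterwards. Its rate is $\min\{1,\ell_d^2+\log(ed/m_d)/m_d\}$. The last fraction tends to zero exactly when $m_d/\log d\to\infty$.

\paragraph{(b)}
Fix $s\in[t_1,2t_1]$, and let $r=t_0/\sqrt{t_1d}$. Draw $X'$ from the posterior given $Y_s$, conditionally independently of $X$, and put $Z'=(Y_s-X')/\sqrt s$. Then $Z'$ is standard Gaussian and $X-X'=\sqrt s(Z'-Z)$.

Let $\omega(z)$ be the maximum of $|\langle v,z\rangle|$ over the at most $e^{2k}$ unit vectors $v$ joining distinct centers of the cover, or $0$ if there are none. Gaussian tails and a union bound give $\|\omega(Z)^2\|_{L^4}\lesssim k$. Approximating $X$ and $X'$ by centers and using $\omega(z)\le\|z\|$,
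\[
\|X-X'\|^2=\sqrt s\,\langle X-X',Z'-Z\rangle\le\sqrt s\,\|X-X'\|\bigl(\omega(Z)+\omega(Z')\bigr)+4r\sqrt s\bigl(\|Z\|+\|Z'\|\bigr).
\]
Hence $\|X-X'\|^2\le s(\omega(Z)+\omega(Z'))^2+8r\sqrt s(\|Z\|+\|Z'\|)$, which has $L^4$ norm $O(k)$. The same holds for $\tr\Sigma_s(Y_s)=\frac12\E[\|X-X'\|^2\mid Y_s]$. For $m=\lceil d/2\rceil$ we have $\lambda_m\le2\tr\Sigma_s/d$, so $F_m(P)\lesssim k/d$. Now apply \eqref{eq:flat} and \eqref{eq:price}.

\paragraph{(c)}
Take $m=\lceil\sqrt{\log d}\,\rceil$ and the profile equal to $d^{-1/2}$ up to index $m$ and to $\infty$ afterwards. Its rate is $1$ for large $d$. Theorem~\ref{thm:flat} gives a law with $F_m\le d^{-1/2}$ and $\cR\gtrsim1$. For $t-s\ge\eta$, consider the randomized test $\{H(s)\le(t-s)/4\}$ built from the Bayes predictors. Under $\Prob_t$ its probability tends to zero, by \eqref{eq:null}. Under $\Prob_s$ it tends to one, by \eqref{eq:alt} and Lemma~\ref{lem:three}. Both limits are uniform in $s$ and $t$. \hfill$\square$

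\end{document}
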